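\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\dpex}{p_{\mathrm{EX}}}
\newcommand{\vol}{\operatorname{vol}}

\title{On the Geometric Ergodicity of the Exchange Algorithm:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exchange algorithm samples from posteriors whose likelihood has an unknown normalizing constant. G.~Wang proved that its random-walk version is geometrically ergodic when the posterior satisfies the usual tail conditions and the model is uniformly continuous in total variation. That proof is a reduction to the drift theorems of Mengersen--Tweedie and Jarner--Hansen. We give a short proof that uses neither. Two changes of variables show that the transition operator is a strict contraction on square-integrable functions of mean zero. The argument is the same in every dimension, needs no drift function or auxiliary chain, and gives an explicit contraction factor.
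\end{abstract}

\section{Introduction}

In Ising models, exponential random graph models and many others, the likelihood has the form
\[
p_\theta(x)=\frac{f_\theta(x)}{Z(\theta)},\qquad \theta\in\bR^d,
\]
where $f_\theta$ can be computed and $Z(\theta)$ cannot. The Metropolis--Hastings ratio for the posterior then contains the unknown factor $Z(\theta)/Z(\theta')$. The exchange algorithm of Murray, Ghahramani and MacKay \cite{MGM} cancels this factor by simulating an artificial data set at each step. The price is a lower acceptance rate, which can destroy geometric convergence.

The main theorem of Wang \cite[Theorem 6]{Wang} says that geometric convergence survives for random-walk proposals, under standard tail conditions, if $\theta\mapsto p_\theta$ is uniformly continuous in total variation. The applications in \cite{Wang} to unbounded parameter spaces rest on this theorem. The present paper contributes the following.
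\begin{itemize}
\item We prove the theorem by an elementary $L^2$ estimate. The only result quoted is the general fact that an $L^2$ spectral gap implies geometric ergodicity, which is also the last step in \cite{Wang}.
\item The proof gives an explicit bound on the gap. It does not need super-exponential decay when $d>1$, or a tail bound on the proposal when $d=1$.
\item For $d=1$, the statement in \cite{Wang} leaves two regularity conditions implicit. We show that neither can simply be deleted, and we also prove the theorem with both reduced to mild non-degeneracy conditions.
\end{itemize}

Section \ref{sec:prelim} recalls the algorithm and fixes notation. The theorem is stated in Section \ref{sec:statement} and proved in Section \ref{sec:proof}. Section \ref{sec:line}, which that proof does not use, discusses the one-dimensional conditions. Section \ref{sec:conclusion} concludes.

We now compare the argument with earlier work. Wang absorbs the loss in acceptance rate into the proposal of an auxiliary Metropolis chain. That chain is geometrically ergodic by \cite[Theorem 3.2]{MT} if $d=1$, and by \cite[Theorem 4.3]{JH}, which builds on \cite{RT}, if $d>1$. Its geometric ergodicity is converted to a spectral gap, transferred to the exchange chain by a comparison lemma, and converted back. Most of the work lies in the two cited theorems. Each verifies a drift inequality and applies the Foster--Lyapunov theory of small sets. A drift inequality must account for every proposal, uphill or downhill, and for $d>1$ this is done by estimating the proposal mass of thin zones around the level sets of the target. We estimate instead the integral of a square, so inconvenient moves can be discarded. In the tails we keep just one small ball of uphill moves.

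Several ingredients are borrowed. Inequality \eqref{eq:flux} is the first step of Wang's proof. The cone of uphill directions behind Lemma \ref{lem:uphill} is that of Jarner and Hansen \cite{JH}. Combining a tail estimate with a Poincar\'e inequality on a ball is a standard plan; see \cite{BBCG} for diffusions and \cite{CW} for jump processes, where the tail estimate comes from a Lyapunov function. Ours is a Hardy-type inequality obtained from a radial shift. On the ball we use a path argument in the manner of \cite{DS}; Miclo and Roberto \cite{MR} used flows along paths for Metropolis chains on $\bR$. Other transfer results start from a gap for a second chain \cite{SL} or from a Poincar\'e inequality for a diffusion \cite{Transfer}. No such input is needed here.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Exchange Algorithm}

Fix the data $x$ and a prior density $\pi_0$, and let $\pi(\theta)\propto\pi_0(\theta)p_\theta(x)$ be the posterior density, assumed positive. Throughout, the proposal density is a random walk, $q(\theta,\theta')=q(|\theta-\theta'|)$. From $\theta$, the algorithm draws $\theta'\sim q(\theta,\cdot)$ and then $w\sim p_{\theta'}$. It moves to $\theta'$ with probability
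\[
\min\left\{1,\frac{\pi_0(\theta')f_{\theta'}(x)f_\theta(w)}{\pi_0(\theta)f_\theta(x)f_{\theta'}(w)}\right\}
=\min\left\{1,\frac{\pi(\theta')p_\theta(w)}{\pi(\theta)p_{\theta'}(w)}\right\},
\]
and otherwise stays at $\theta$. Write $P$ for its transition kernel and $\dpex(\theta,\theta')$ for the density of accepted moves. Then
\begin{equation}\label{eq:balance}
\pi(\theta)\dpex(\theta,\theta')=q(|\theta-\theta'|)\int\min\{\pi(\theta)p_{\theta'}(w),\,\pi(\theta')p_\theta(w)\}\,dw .
\end{equation}
The right side is symmetric, so $P$ is reversible with respect to $\pi$. Since $\int\min\{p_\theta,p_{\theta'}\}=1-\|p_\theta-p_{\theta'}\|_\TV$, we also have
\begin{equation}\label{eq:flux}
\pi(\theta)\dpex(\theta,\theta')\ge q(|\theta-\theta'|)\,\bigl(1-\|p_\theta-p_{\theta'}\|_\TV\bigr)\min\{\pi(\theta),\pi(\theta')\}.
\end{equation}

\subsection{Markov Chain Convergence}

The kernel $P$ is \emph{geometrically ergodic} if there are $r<1$ and a finite function $C$ such that $\|P^n(\theta,\cdot)-\pi\|_\TV\le C(\theta)r^n$ for all $n$ and $\pi$-a.e.\ $\theta$. Let $\|\cdot\|$ be the norm of $L^2(\pi)$. Let $\|P\|_0$ be the operator norm of $P$ on the subspace $L^2_0(\pi)$ of functions with mean zero.

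\begin{theorem}[{Roberts and Rosenthal \cite[Theorem 2.1]{RR}}]\label{thm:RR}
A $\pi$-irreducible, aperiodic, $\pi$-reversible Markov kernel $P$ on $\bR^d$ with $\|P\|_0<1$ is geometrically ergodic.
\end{theorem}

We will bound from below the squared norm that a function $u\in L^2(\pi)$ loses in one step:
\begin{equation}\label{eq:D}
D(u):=\|u\|^2-\|Pu\|^2=\iint\bigl(Pu(\theta)-u(\theta')\bigr)^2P(\theta,d\theta')\,\pi(\theta)\,d\theta .
\end{equation}
The identity follows by expanding the square and using $\pi P=\pi$. It shows that $D(u)$ is unchanged when a constant is added to $u$.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\hat\theta=\theta/|\theta|$, $B_r=\{\theta:|\theta|\le r\}$, and $\vol$ for Lebesgue measure. For a set $A$, we put $\|u\|_A=\|u\mathbf 1_A\|$.

\section{Theoretical results}

\subsection{Convergence rate: the main result}\label{sec:statement}

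The assumption on the posterior depends on the dimension.
\begin{itemize}
\item[$(\mathcal A1)$] For $d>1$: $\pi$ is positive and continuously differentiable, and
\[
\lim_{|\theta|\to\infty}\hat\theta\cdot\nabla\log\pi(\theta)=-\infty,\qquad
\limsup_{|\theta|\to\infty}\ \hat\theta\cdot\frac{\nabla\log\pi(\theta)}{|\nabla\log\pi(\theta)|}<0 .
\]
\item[$(\tilde{\mathcal A}1)$] For $d=1$: $\pi$ is positive, and there are $\alpha,x_1>0$ such that $\log\pi(y)-\log\pi(z)\ge\alpha|z-y|$ whenever $x_1<y<z$ or $z<y<-x_1$.
\end{itemize}
The assumptions on the proposal and the model do not.
\begin{itemize}
\item[$(\mathcal A2)$] $q$ is bounded below by a positive constant in a neighborhood of $0$.
\item[$(\mathcal C)$] $\|p_\theta-p_{\theta'}\|_\TV\le c(|\theta-\theta'|)$ for a continuous $c:[0,\infty)\to[0,1]$ with $c(0)=0$.
\end{itemize}

\begin{theorem}[{Wang \cite[Theorem 6]{Wang}}]\label{thm:main}
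Let $\pi$ be a continuous density satisfying $(\mathcal A1)$ if $d>1$, or $(\tilde{\mathcal A}1)$ if $d=1$. Assume $(\mathcal A2)$ and $(\mathcal C)$. Then $\|P\|_0<1$, and the exchange chain is geometrically ergodic.
\end{theorem}

For $d=1$, Wang adopts the setting of \cite{MT} and presents the proposal condition as a strengthening of $(\mathcal A2)$, with the bound $q(s)\le be^{-\alpha s}$. We do not need that bound. The displayed one-dimensional assumption in \cite{Wang} does not repeat $(\mathcal A2)$ or mention continuity of $\pi$. Section \ref{sec:line} treats the case where these are not assumed.

\subsection{Exchange chain convergence}\label{sec:proof}

The tail conditions are used only to show that a step towards the origin, even if slightly perturbed, multiplies the density by a fixed factor.

\begin{lemma}\label{lem:uphill}
Assume $(\mathcal A1)$ or $(\tilde{\mathcal A}1)$. Let $h>0$ and $T\theta=\theta-h\hat\theta$. There are $a>0$, $\rho\in(0,h]$ and $R_0>h$ such that
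\[
\pi(T\theta+\xi)\ge e^{a}\,\pi(\theta)\qquad\text{whenever } |\theta|>R_0,\ |\xi|\le\rho .
\]
\end{lemma}

\begin{proof}
For $d=1$, take $\rho=h/2$, $a=\alpha h/2$ and $R_0=x_1+2h$.

For $d>1$, put $G=\nabla\log\pi$. Choose $\eta\in(0,1/3]$ and $R_1>0$ such that $|G(y)|\ge1$ and $-\hat y\cdot G(y)\ge3\eta|G(y)|$ for $|y|\ge R_1$. Take $\rho=a=\eta h$ and $R_0=R_1+4h/\eta$. The step $s=\xi-h\hat\theta$ has length at most $2h$. So each $y$ on the segment from $\theta$ to $\theta+s$ satisfies $|y|\ge R_1$ and $|\hat y-\hat\theta|\le2|y-\theta|/|\theta|\le\eta$. Hence $|s+h\hat y|\le2\eta h$, and
\[
s\cdot G(y)\ge-h\,\hat y\cdot G(y)-2\eta h|G(y)|\ge\eta h|G(y)|\ge a .
\]
Integrating along the segment gives $\log\pi(\theta+s)-\log\pi(\theta)\ge a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\epsilon,\delta>0$ such that $(1-c)q\ge\epsilon$ on $[0,\delta]$. Let $u\in L^2(\pi)$ and $v=Pu$. By \eqref{eq:flux} and \eqref{eq:D},
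\begin{equation}\label{eq:local}
\iint_{|\theta-\theta'|\le\delta}\bigl(v(\theta)-u(\theta')\bigr)^2\min\{\pi(\theta),\pi(\theta')\}\,d\theta\,d\theta'\le\frac{D(u)}{\epsilon}.
\end{equation}
Apply Lemma \ref{lem:uphill} with $h=\delta/2$. Put $K=B_R$, where $R\ge R_0$ is so large that
\[
\lambda:=\bigl(e^{-a}(1-h/R)^{1-d}\bigr)^{1/2}<1 .
\]

\medskip\noindent\emph{Step 1: outside $K$.}
In \eqref{eq:local}, keep only the pairs with $\theta\notin K$ and $\theta'=T\theta+\xi$, $\xi\in B_\rho$. For these pairs the minimum is $\pi(\theta)$. Writing $u_\xi(\theta)=u(T\theta+\xi)$, we get
\[
\int_{B_\rho}\|v-u_\xi\|_{K^c}^2\,d\xi\le D(u)/\epsilon .
\]
So some $\xi\in B_\rho$ has $\|v-u_\xi\|_{K^c}\le C_1\sqrt{D(u)}$, where $C_1=(\epsilon\vol B_\rho)^{-1/2}$. On $K^c$, the map $T$ is injective with Jacobian $(1-h/|\theta|)^{d-1}\ge(1-h/R)^{d-1}$. Lemma \ref{lem:uphill} therefore gives
\[
\|u_\xi\|_{K^c}^2\le e^{-a}\int_{K^c}u(T\theta+\xi)^2\,\pi(T\theta+\xi)\,d\theta\le\lambda^2\|u\|^2 .
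\]
By the triangle inequality,
\begin{equation}\label{eq:out}
\|v\|_{K^c}\le\lambda\|u\|+C_1\sqrt{D(u)} .
\end{equation}

\medskip\noindent\emph{Step 2: inside $K$.}
Fix an even integer $m\ge2R/\delta$. For $y,z\in K$, put $\theta_j=y+\frac jm(z-y)$. Then
\[
v(y)-v(z)=[v(\theta_0)-u(\theta_1)]+[u(\theta_1)-v(\theta_2)]+\dots+[u(\theta_{m-1})-v(\theta_m)] .
\]
Each linear map $(y,z)\mapsto(\theta_j,\theta_{j+1})$ has determinant $m^{-d}$ and sends $K^2$ into the symmetric set $N=\{(\theta,\theta')\in K^2:|\theta-\theta'|\le\delta\}$. By Cauchy--Schwarz and \eqref{eq:local},
\[
\iint_{K^2}\bigl(v(y)-v(z)\bigr)^2dy\,dz
\le m^{d+2}\iint_N\bigl(v(\theta)-u(\theta')\bigr)^2d\theta\,d\theta'
\le\frac{m^{d+2}D(u)}{\epsilon\min_K\pi}.
\]
If $\int_Kv\,d\theta=0$, the left side equals $2\vol(K)\int_Kv^2\,d\theta$. In that case
\begin{equation}\label{eq:in}
\|v\|_K\le C_2\sqrt{D(u)},\qquad C_2=\left(\frac{m^{d+2}\max_K\pi}{2\epsilon\vol(K)\min_K\pi}\right)^{1/2}.
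\end{equation}

\medskip\noindent\emph{Step 3: adding the two bounds.}
Given $g\in L^2_0(\pi)$, let $u$ be $g$ plus the constant that makes $\int_KPu\,d\theta=0$. Then $\|g\|\le\|u\|$ and $D(g)=D(u)$. From $\|u\|^2=\|v\|^2+D(u)$, \eqref{eq:out} and \eqref{eq:in},
\[
\|u\|\le\|v\|_{K^c}+\|v\|_K+\sqrt{D(u)}\le\lambda\|u\|+(1+C_1+C_2)\sqrt{D(u)} .
\]
With $\gamma=(1-\lambda)/(1+C_1+C_2)$, this gives $\gamma^2\|g\|^2\le D(g)=\|g\|^2-\|Pg\|^2$. Hence
\begin{equation}\label{eq:rate}
\|P\|_0\le\sqrt{1-\gamma^2}<1 .
\end{equation}
Finally, by \eqref{eq:flux}, $P^n(\theta,\cdot)$ has a component with positive density on the open ball of radius $n\delta$ about $\theta$. So $P$ is $\pi$-irreducible and aperiodic, and Theorem \ref{thm:RR} applies.
\end{proof}

\begin{remark}
The first limit in $(\mathcal A1)$ served only to give $|G|\ge1$ far from the origin. Any positive lower bound on $|G|$ would do, with a smaller $a$. Thus exponential tails and the curvature condition suffice in every dimension. Likewise, $(\mathcal C)$ can be weakened to $\sup_{|\theta-\theta'|\le\delta}\|p_\theta-p_{\theta'}\|_\TV<1$ for a single $\delta>0$.
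\end{remark}

\subsection{The regularity conditions in dimension one}\label{sec:line}

Let $d=1$, and assume only $(\tilde{\mathcal A}1)$, $(\mathcal C)$ and $q(s)\le be^{-\alpha s}$. Geometric ergodicity can then fail in two ways. Both examples use the inequality $\|P^n(\theta,\cdot)-\pi\|_\TV\ge P(\theta,\{\theta\})^n$. It shows that a chain with geometric rate $r$ must move with probability at least $1-r$ from almost every point.

\begin{example}[Unbounded posterior]
By \eqref{eq:balance}, the probability of moving from $\theta$ is at most $b/\pi(\theta)$. So the chain is never geometrically ergodic if $\pi$ is essentially unbounded. This happens for $p_\theta=\mathsf N(\theta,1)$ with $x=0$ and $\pi_0(\theta)\propto|\theta|^{-1/2}e^{-\theta^2/2}$ for $\theta\ne0$.
\end{example}

\begin{example}[$(1-c)q$ vanishes]
Let $q(s)=\frac12\mathbf 1\{1\le s\le2\}$ and
\[
p_\theta=(1-t_\theta)\,\mathrm{Unif}[\theta,\theta+1]+t_\theta\,\mathsf N(0,1),\qquad t_\theta=\frac1{2+\theta^2}.
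\]
Then $(\mathcal C)$ holds with $c(s)=\min\{1,2s\}$. The proper prior $\pi_0(\theta)\propto e^{-|\theta|}/p_\theta(x)$ gives $\pi(\theta)=\frac12e^{-|\theta|}$. For a proposed $\theta'$, the uniform parts of $p_\theta$ and $p_{\theta'}$ do not overlap, and $\pi(\theta')\le e^2\pi(\theta)$. The acceptance probability is thus at most $e^2(t_\theta+t_{\theta'})$, which tends to $0$ as $|\theta|\to\infty$.
\end{example}

Outside these two situations the conclusion always holds. We replace Step 2 by a standard compactness argument; compare the quasi-compactness approach in \cite{HL}.

\begin{proposition}
Let $d=1$, and assume $(\tilde{\mathcal A}1)$ and $(\mathcal C)$. If $M=\operatorname{ess\,sup}\pi$ is finite and $(1-c)q$ is not almost everywhere zero, then $\|P\|_0<1$ and the exchange chain is geometrically ergodic.
\end{proposition}

\begin{proof}
Choose $\epsilon,h>0$ such that $S=\{s\in[h,2h]:(1-c(s))q(s)\ge\epsilon\}$ has positive measure, and put $E=S\cup(-S)$. The convolution $\mathbf 1_E*\mathbf 1_E$ is continuous and positive at $0$. By \eqref{eq:flux}, $P^2(\theta,\cdot)$ therefore has a component with positive density on an interval of fixed length centered at $\theta$. Iterating, $P^n(\theta,A)>0$ for all large $n$ whenever $\pi(A)>0$. So $P$ is $\pi$-irreducible and aperiodic, and it suffices to prove $\|P\|_0<1$.

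Let $K=B_{x_1+2h}$. For $s\in S$, the map $\theta\mapsto\theta-s\hat\theta$ is injective on $K^c$, has Jacobian $1$, and multiplies $\pi$ by at least $e^{\alpha h}$. Step 1, with $s\in S$ in place of $\xi\in B_\rho$, gives \eqref{eq:out} with $\lambda=e^{-\alpha h/2}$ and $C_1=(\epsilon\vol S)^{-1/2}$.

Suppose that $\|P\|_0=1$. Then there are unit vectors $u_j\in L^2_0(\pi)$ with $D(u_j)\to0$, and we may assume that they converge weakly to some $u\in L^2_0(\pi)$. The form $D$ is continuous and convex, hence weakly lower semicontinuous. With reversibility, this gives
\[
0=D(u)=\tfrac12\iint\bigl(u(y)-u(z)\bigr)^2P^2(y,dz)\,\pi(y)\,dy .
\]
So $u$ is a.e.\ constant on every short interval, and therefore $u=0$.

Define $Hg(\theta)=\int_{\theta+E}g(\theta')\pi(\theta')\,d\theta'$. Then $|Hu_j|\le1$, and $Hu_j\to0$ pointwise by weak convergence, so $\|Hu_j\|\to0$. Almost everywhere we have $\min\{\pi(\theta),\pi(\theta')\}\ge\pi(\theta)\pi(\theta')/M$. Cauchy--Schwarz, \eqref{eq:flux} and \eqref{eq:D} now give
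\[
\|(H1)Pu_j-Hu_j\|^2
\le\iint_{\theta'-\theta\in E}\bigl(Pu_j(\theta)-u_j(\theta')\bigr)^2\pi(\theta)\pi(\theta')\,d\theta\,d\theta'
\le\frac M\epsilon D(u_j)\to0 .
\]
The function $H1=\pi*\mathbf 1_E$ is continuous and positive, so it is bounded away from $0$ on $K$. Hence $\|Pu_j\|_K\to0$. Then \eqref{eq:out} yields $1=\lim\|Pu_j\|\le\lambda$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Geometric ergodicity of the random-walk exchange algorithm follows from two facts. Short moves have density at least a fixed multiple of the Metropolis acceptance probability, and short inward moves in the tails multiply the posterior by a fixed factor. Apart from reversibility, the first fact is all that we used about the algorithm. The proof therefore applies equally to random-walk Metropolis, and recovers the geometric ergodicity statements that \cite{Wang} takes from \cite{MT} and \cite{JH}.

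The bound \eqref{eq:rate} is explicit but conservative, mainly because $C_2$ contains $m^{d+2}$ and the oscillation of $\pi$ on $K$. A numerically useful rate would require more information about the center of the posterior.

\end{document}
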